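\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Pe}{P_{\mathrm e}}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mens}{\mu^{\mathrm{ens}}}
\newcommand{\mnest}{\mu^{\mathrm{nest}}}
\newcommand{\mopt}{\mu^{\mathrm{opt}}}
\newcommand{\mconv}{\mu^{\mathrm{conv}}}
\newcommand{\Dseq}{\Delta^{\mathrm{seq}}}

\title{Nested Spherical Codes at High SNR: A Rate Penalty at Every Blocklength and the Exact Limit at Blocklength Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
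This paper studies equal-energy codes for the real additive white Gaussian noise channel when the blocklength $n\ge2$ and the average error probability are fixed and the signal-to-noise ratio (SNR) tends to infinity. The random-coding rate recently obtained by Zlatanov in this regime is attained by nested codebooks, which gain codewords as the SNR grows but never move one. We ask how far that rate can be raised while nesting is retained. For every blocklength and error probability, the best nested constant term is strictly above the random-coding constant and strictly below that of codes designed separately for each SNR. Our lower bound on this nesting penalty decays exponentially in $n$. At each fixed $n$, the penalty converges to a finite positive limit as the error probability tends to zero. For $n=2$ we determine it exactly: the logarithmic sequence of de Bruijn and Erd\H{o}s is optimal at all error probabilities simultaneously. For $n\ge3$ we obtain bounds only. With $L$ nested families available, the smallest relative loss in codebook size lies between constant multiples of $1/L$ and $\ln(2L)/L$.
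\end{abstract}

\begin{IEEEkeywords}
AWGN channels, converse bounds, high-SNR asymptotics, nested codebooks, sphere packing, spherical codes.
\end{IEEEkeywords}

\section{Introduction}

A random spherical codebook can be drawn before the SNR is known. One generates an infinite list of independent points on the sphere and later uses as long a prefix as the channel permits. Zlatanov \cite{Z1} showed that, at fixed blocklength $n$, average error probability $\varepsilon$, and SNR $\gamma\to\infty$, this ensemble supports about $\mens\gamma^{(n-1)/2}$ codewords. The cone converse has the same order with a larger constant $\mconv$. Optimizing the codebook at each SNR gives a constant $\mopt$ between the two, but abandons the single list. This paper concerns the best constant $\mnest$ that a single list can attain. The questions are whether it exceeds the random-coding constant, whether it can reach $\mopt$, and how it depends on reliability.

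The cone converse is due to Shannon \cite{Sh}, and the Euclidean problem seen locally at high SNR is that of infinite constellations \cite{Po,IZF}. Work following \cite{Z1} treats a fixed codebook size at high SNR \cite{Z2} and the constant term at large blocklength \cite{N4}. These results impose no relation between codes for different SNRs. The closest work on single sequences is geometric. De Bruijn and Erd\H{o}s \cite{dBE} found the best asymptotic values of the smallest and largest gaps of a sequence on the circle, and Groemer \cite{Gr} bounded the minimum distance of a sequence in higher dimensions. L\'opez Garc\'ia and Saff \cite{LS} showed that no sequence on a curve asymptotically minimizes a hypersingular Riesz energy. Luschgy and Pag\`es \cite{LP} studied the related question for greedy quantizers. The main obstacle in general dimension is that the unrestricted optimum is unknown, so a separation cannot be obtained by comparing two explicit numbers.

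Our converse avoids computing that optimum. A good codeword must lie near the weighted centroid of its decoding region, as in Lloyd's condition \cite{Ll}. A new codeword removes part of each neighboring region, always on the side facing it, and so displaces the centroids. The codebooks before and after the insertion therefore cannot both be in balance. We quantify this conflict and show that a small change of SNR affects it only at second order. Together with a stratified construction, this gives
\begin{equation}
\mens<\mnest<\mopt\le\mconv
\qquad(n\ge2,\ 0<\varepsilon<1).
\label{eq:chain}
\end{equation}
The corresponding \emph{nesting penalty}, in bits per real channel use, is
\[
\Lambda(n,\varepsilon)=\frac1n\log_2\frac{\mopt}{\mnest}>0 .
\]

For $n=2$ the problem has an exact solution. With $Q$ the standard Gaussian tail function, $\mnest$ is the root $\mu$ of
\[
\int_1^2 2Q\!\left(\frac{\sqrt2\,\pi}{\mu u\ln2}\right)\dd u=\varepsilon .
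\]
The converse follows from an extension of the de Bruijn--Erd\H{o}s theorem from the extreme gaps to every convex Lipschitz function of the gaps.

Reliability separates nested codes sharply from random codes. At fixed $n$, the gap between the two rate bounds of \cite{Z1} diverges as $\varepsilon\downarrow0$. In contrast,
\[
\lim_{\varepsilon\downarrow0}\Lambda(n,\varepsilon)\in(0,1).
\]
Positivity of the limit rests on a geometric statement: in no dimension can the prefixes of one sequence be asymptotically densest cap packings.

Section~\ref{sec:model} defines the model and proves the first inequality in \eqref{eq:chain}. Section~\ref{sec:penalty} establishes the penalty, Section~\ref{sec:two} solves the case $n=2$, and Section~\ref{sec:rel} treats increasing reliability. Section~\ref{sec:num} lists numerical values, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

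\section{Model and Success-Mass Representation}
\label{sec:model}

This section expresses the error probability through one set function and defines the constants in \eqref{eq:chain}. Their dependence on $(n,\varepsilon)$ is suppressed.

\subsection{Channel and known bounds}

Fix $n\ge2$ and $0<\varepsilon<1$, and write
\[
d=n-1,\qquad a=d/2,\qquad R=\sqrt{n\gamma}.
\]
A codebook is a finite set $\C\subset\Sph^{d}$ of unit vectors in $\R^n$. The output is $Y=Rc+Z$, where $c$ is uniform on $\C$ and $Z\sim\mathcal N(0,I_n)$. The average error probability of maximum-likelihood decoding is $\Pe(\C;\gamma)$. Distance on a sphere, written $\dist$, is geodesic. A cap of angular radius $\theta$ has normalized measure $\Omega(\theta)$. The ratio $\Omega(\theta)/\theta^d$ is nonincreasing, with a limit $\kappa_n$ at zero.

We use two results of \cite[Theorems 1--3]{Z1}. First, for $M\sim\mu\gamma^a$ independent uniform codewords, the mean error probability tends to
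\begin{equation}
F^{\mathrm{ens}}(\mu)=1-\E\exp\{-\mu\kappa_nn^{-a}\|Z_\perp\|^d\},
\qquad Z_\perp\sim\mathcal N(0,I_d),
\label{eq:Fens}
\end{equation}
and $\mens$ solves $F^{\mathrm{ens}}(\mu)=\varepsilon$. Second, let $M_{\mathrm{conv}}$ be the largest $M$ for which $Y$ leaves the circular cone of normalized solid angle $1/M$ about $c$ with probability at most $\varepsilon$. It bounds the size of every codebook with $\Pe\le\varepsilon$, and
\begin{equation}
\frac{M_{\mathrm{conv}}}{\gamma^a}\to\mconv=\frac{n^a}{\kappa_ns_\varepsilon^a},
\qquad \Prob\{\chi_d^2>s_\varepsilon\}=\varepsilon .
\label{eq:conv}
\end{equation}

\subsection{Success mass}

Let $\varphi_x$ be the $\mathcal N(x,I_n)$ density. The \emph{success mass} of a finite set $X\subset\R^n$ is
\[
V(X)=\int_{\R^n}\max_{x\in X}\varphi_x(y)\dd y,
\qquad V(\emptyset)=0,
\]
so that $V(R\C)=|\C|(1-\Pe(\C;\gamma))$. Adding a point $p$ increases $V$ by
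\begin{equation}
G(p\mid X)=\int\Bigl(\varphi_p-\max_{x\in X}\varphi_x\Bigr)_+\dd y\in[0,1].
\label{eq:gain}
\end{equation}
This gain decreases as $X$ grows, which is the submodularity used in \cite{BF}. In particular, if points are added greedily, largest gain first, the successive gains are nonincreasing. We also use
\begin{equation}
\int(\varphi_p-\varphi_x)_+\dd y\le\frac{\|p-x\|}{\sqrt{2\pi}} .
\label{eq:tv}
\end{equation}

The decoding region of $c$ is a convex cone $D\ni c$, so its success probability is
\[
P(R)=\Prob\{Z\in R(D-c)\}=\int_{D-c}R^n\varphi_0(Rz)\dd z .
\]
This is nondecreasing in $R$. Differentiation expresses $RP'$ and $R^2P''$ as the expectations, restricted to $\{Z\in R(D-c)\}$, of $n-\|Z\|^2$ and $(n-\|Z\|^2)^2-n-\|Z\|^2$. Hence
\begin{equation}
0\le RP'(R)\le\sqrt{2n},\qquad R^2P''(R)\ge-2n .
\label{eq:deriv}
\end{equation}

The next statement is a standard localization, proved here in the form we need.

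\begin{proposition}[Unrestricted constant]
\label{prop:w}
There is a concave, strictly increasing, bounded function $w$ on $[0,\infty)$, with $w(\mu)\le\mu$ and $w(\mu)/\mu\to1$ as $\mu\downarrow0$, such that
\[
\gamma^{-a}\max_{|\C|=M}V(R\C)\to w(\mu)
\quad\text{whenever }\gamma\to\infty,\ M/\gamma^a\to\mu .
\]
The largest codebook with $\Pe\le\varepsilon$ has size $(\mopt+o(1))\gamma^a$, where $\mopt$ is the unique positive root of $w(\mu)=(1-\varepsilon)\mu$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:w}.\end{proof}

\subsection{Nested families}

A \emph{nested $\varepsilon$-family} consists of codebooks $\C_\gamma$, defined for all large $\gamma$, with $\Pe(\C_\gamma;\gamma)\le\varepsilon$ and $\C_\gamma\subseteq\C_{\gamma'}$ for $\gamma\le\gamma'$. Define
\[
\mnest=\sup\ \liminf_{\gamma\to\infty}|\C_\gamma|/\gamma^a,
\]
the supremum being over all such families. A family may depend on $\varepsilon$ and may add many codewords at once. The latter freedom gives no advantage.

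\begin{lemma}[Reduction to a list]
\label{lem:list}
The points of a nested $\varepsilon$-family can be listed so that every $\C_\gamma$ is a prefix and every nonempty shorter prefix also has error probability at most $\varepsilon$ at SNR $\gamma$.
\end{lemma}
\begin{proof}
Let $A_1\subset A_2\subset\cdots$ be the distinct codebooks, put $A_0=\emptyset$, and let $\gamma_k$ be the infimum of the SNRs at which $A_k$ is used. By continuity and monotonicity in the SNR, both $A_{k-1}$ and $A_k$ satisfy $V(RA)\ge(1-\varepsilon)|A|$ at $\gamma_k$. List $A_k\setminus A_{k-1}$ greedily at that SNR. The success mass is then concave in the prefix length, so the same inequality holds for the intermediate prefixes. It persists at higher SNR.
\end{proof}

\begin{proposition}[Random lists are not the best lists]
\label{prop:ens}
Almost every list of independent uniform points yields nested $\varepsilon$-families with every constant below $\mens$. Moreover, $\mnest>\mens$.
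\end{proposition}
\begin{proof}See Appendix~\ref{app:ens}.\end{proof}

\section{The Nesting Penalty}
\label{sec:penalty}

The converse has two steps. We first compare a codebook with an extension of it at one SNR, and then account for the change of SNR.

Let $\lambda>0$ be the right derivative of $w$ at $\mopt$, and put
\[
\nu=1-\varepsilon-\lambda,\qquad N=N(\gamma)=\mopt\gamma^a,\qquad
b=\sqrt{n+\ln\frac8{\varepsilon\lambda}} .
\]
Concavity gives $w(\mu)\le\lambda\mu+\nu\mopt$, and hence $\nu\ge0$. Define the \emph{deficit}
\[
\D(\C;\gamma)=\lambda|\C|+\nu N-V(R\C).
\]
By Proposition~\ref{prop:w} and the definition of $V$,
\begin{align}
\D(\C;\gamma)&\ge-o(N)&&\text{uniformly for }|\C|\le2N,
\label{eq:Dlow}\\
\D(\C;\gamma)&\le\nu(N-|\C|)&&\text{if }\Pe(\C;\gamma)\le\varepsilon .
\label{eq:Dup}
\end{align}

\begin{proposition}[Every insertion has a cost]
\label{prop:rigid}
As $\gamma\to\infty$, uniformly over $\C\subseteq\C'$ with $|\C'|\le2N$,
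\[
\D(\C;\gamma)+\D(\C';\gamma)\ge e^{-284b^2}\,|\C'\setminus\C|-o(N).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:penalty}.\end{proof}

\begin{theorem}[Penalty at every blocklength]
\label{thm:penalty}
Fix $n\ge2$ and $0<\varepsilon<1$, and let $c_*=e^{-285b^2}$. Fix $0<\delta\le c_*$ and put $\gamma'=(1+\delta)^{1/a}\gamma$. For all sufficiently large $\gamma$, any codebooks $\C\subseteq\C'$ with $\Pe(\C;\gamma)\le\varepsilon$ and $\Pe(\C';\gamma')\le\varepsilon$ satisfy
\begin{equation}
\min\left\{\frac{|\C|}{N(\gamma)},\frac{|\C'|}{N(\gamma')}\right\}<1-c_*\delta .
\label{eq:pair}
\end{equation}
Consequently,
\begin{equation}
\mnest\le(1-c_*^2)\,\mopt .
\label{eq:penalty}
\end{equation}
Moreover, $c_*\ge c_\varepsilon e^{-285n}$ with $c_\varepsilon>0$ independent of $n$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:penalty}.\end{proof}

The linear dependence on $\delta$ in \eqref{eq:pair} is the correct order, because using one optimal codebook at both SNRs loses a fraction $\delta/(1+\delta)$. Over a short SNR interval, adding codewords thus improves on not adapting at all by only a constant factor. The numerical exponents have not been optimized.

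The theorem also limits what several lists can do. Let $\mu^{(L)}$ be the supremum of $\liminf_\gamma\max_{l\le L}|\C^{(l)}_\gamma|/\gamma^a$ over collections of $L$ nested $\varepsilon$-families.

\begin{corollary}[Number of lists and remaining loss]
\label{cor:bank}
For fixed $n\ge2$ and $0<\varepsilon<1$, there is $C_{n,\varepsilon}<\infty$ such that, for every $L\ge1$,
\[
\frac{c_*^2}{2L}\le1-\frac{\mu^{(L)}}{\mopt}\le C_{n,\varepsilon}\frac{\ln(2L)}L .
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:penalty}.\end{proof}

In particular, no finite collection of lists attains the optimal constant term.

\section{Exact Error Curve at Blocklength Two}
\label{sec:two}

For $n=2$, phase-shift keying attains the cone bound, so $\mopt=\mconv$. The error probability of a general codebook is an average over its angular gaps. We therefore need the best gap distribution that a sequence can sustain.

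For a sequence of distinct points on a circle of length one, let $\ell_i(t)$ be the lengths of the $\lfloor t\rfloor$ gaps formed by its first $\lfloor t\rfloor$ terms. Put
\[
E_f(t)=\frac1t\sum_if\bigl(t\,\ell_i(t)\bigr),\qquad t\ge1 .
\]
The \emph{logarithmic sequence} of \cite{dBE} is $\log_2(2k-1)\bmod1$, $k\ge1$.

\begin{proposition}[Convex gap inequality]
\label{prop:convex}
For every such sequence and every convex Lipschitz function $f$ on $[0,\infty)$,
\begin{equation}
\liminf_{T\to\infty}\frac1{\ln T}\int_1^TE_f(t)\frac{\dd t}t
\ge\int_1^2f\!\left(\frac1{u\ln2}\right)\dd u .
\label{eq:convex}
\end{equation}
For the logarithmic sequence, $E_f(t)$ converges to the right-hand side.
\end{proposition}
\begin{proof}See Appendix~\ref{app:two}.\end{proof}

\begin{theorem}[Exact nested constant for $n=2$]
\label{thm:two}
For $n=2$ and every $0<\varepsilon<1$, $\mnest$ is the unique solution of
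\[
F^{\mathrm{nest}}(\mu):=\int_1^22Q\!\left(\frac{\sqrt2\,\pi}{\mu u\ln2}\right)\dd u=\varepsilon .
\]
For every $\mu>0$, the codebook with phases $2\pi\log_2(2k-1)$, $1\le k\le\mu\sqrt\gamma$, has error probability tending to $F^{\mathrm{nest}}(\mu)$.
\end{theorem}
\begin{proof}
Let $\phi\in(-\pi,\pi]$ be the phase error and put $t=\mu\sqrt\gamma$. By symmetry of $\phi$, a prefix of length $\lfloor t\rfloor$ has error probability
\[
\frac1{\lfloor t\rfloor}\sum_i\Prob\{|\phi|>\pi\ell_i(t)\}.
\]
The distribution function of $\sqrt{2\gamma}\,\phi$ converges uniformly to the standard normal one. The error probability is thus $E_f(t)+o(1)$ with $f(x)=2Q(\sqrt2\pi x/\mu)$, which is convex and Lipschitz on $[0,\infty)$. The last part of Proposition~\ref{prop:convex} gives the stated limit. Since $F^{\mathrm{nest}}$ increases continuously and strictly from zero to one, $\mnest$ is at least the root.

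If $\mu<\mnest$, Lemma~\ref{lem:list} supplies a sequence with $E_f(t)\le\varepsilon+o(1)$. Then \eqref{eq:convex} gives $F^{\mathrm{nest}}(\mu)\le\varepsilon$.
\end{proof}

The converse allows the list to be designed for the target $\varepsilon$. The optimal list depends on neither $\varepsilon$ nor $\gamma$.

\section{Increasing Reliability}
\label{sec:rel}

The constant $c_*$ vanishes as $\varepsilon\downarrow0$, so this limit needs a different argument.

Let $\theta(\C)$ be the minimum angular distance of $\C$. As $M\to\infty$, the largest value of $M\Omega(\theta(\C)/2)$ over $|\C|=M$ converges to the sphere-packing density $\Delta_d$ of $\R^d$ \cite{BHS}. For a sequence on $\Sph^d$, let $\theta_M$ be the minimum angular distance among its first $M$ terms, and define
\[
\Dseq_d=\sup_{\text{sequences}}\ \liminf_{M\to\infty}M\Omega(\theta_M/2).
\]

\begin{theorem}[Ultra-reliable limit]
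\label{thm:rel}
For every $n\ge2$ and $0<\varepsilon<1$, we have $\mnest\ge\Dseq_d\,\mconv$. At fixed $n$,
\begin{equation}
\lim_{\varepsilon\downarrow0}\frac{\mnest}{\mconv}=\Dseq_d,
\qquad
\lim_{\varepsilon\downarrow0}\frac{\mopt}{\mconv}=\Delta_d .
\label{eq:limits}
\end{equation}
There is an absolute constant $C$ such that, for every $d\ge1$,
\begin{equation}
2^{-d}\le\Dseq_d\le\frac{\Delta_d}{1+(2d)^{-Cd}} .
\label{eq:pack}
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:rel}.\end{proof}

The lower bound in \eqref{eq:pack} is the familiar farthest-point guarantee \cite{Go}. The strict upper bound is the substantive part.

\begin{corollary}[Uniformity in reliability]
For each $n\ge2$,
\[
\inf_{0<\varepsilon\le1/2}\Lambda(n,\varepsilon)>0,
\qquad
\sup_{0<\varepsilon<1}\Lambda(n,\varepsilon)\le\frac{n-1}n .
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:rel} gives the upper bound and a positive limit at $\varepsilon=0$. Since $\mopt$ increases with $\varepsilon$ and $w$ is concave, $\lambda$ is bounded away from zero for $\varepsilon\le1/2$. Hence $c_*$ is bounded away from zero on each $[\varepsilon_0,1/2]$, and \eqref{eq:penalty} applies.
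\end{proof}

\section{Numerical Values}
\label{sec:num}

For $n=2$ and $\varepsilon=10^{-2}$, Theorem~\ref{thm:two} and \eqref{eq:Fens} give $\mnest/\mopt\approx0.89$ and $\mens/\mopt\approx0.03$.

In low dimensions, the limit of the penalty can be bounded explicitly through
\begin{equation}
\Dseq_d\le\left(2d\int_0^1\frac{t^{d-1}}{2-t}\dd t\right)^{-1},
\qquad
\Dseq_2\ge\frac\pi{8\ln2},
\label{eq:explicit}
\end{equation}
proved in Appendix~\ref{app:rel}. To our recollection, the Euclidean form of the first inequality is Groemer's \cite{Gr}, and we claim no novelty for it. It exceeds $1/2$ for every $d$, so it cannot give \eqref{eq:pack} in high dimensions. For $d=1$ it is attained by the logarithmic sequence. Using $\Delta_1=1$, $\Delta_2=\pi/\sqrt{12}$, $\Delta_3\ge\pi/\sqrt{18}$, and $\Delta_4\ge\pi^2/16$ gives the following limits as $\varepsilon\downarrow0$.

\begin{center}
\begin{tabular}{c|c|c}
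$n$ & $\mnest/\mopt$ & $\Lambda$ (bits per real channel use)\\ \hline
2 & $1/\ln4\approx0.721$ & $\approx0.236$\\
3 & between $0.624$ and $0.714$ & between $0.162$ and $0.227$\\
4 & at most $0.826$ & at least $0.069$\\
5 & at most $0.957$ & at least $0.012$
\end{tabular}
\end{center}

In terms of SNR, the limiting penalty is about $2.84$ dB for $n=2$ and lies between $1.46$ and $2.05$ dB for $n=3$.

\section{Conclusion}
\label{sec:concl}

The high-SNR constant of random spherical codes can always be improved by a single list of codewords, but never up to the unrestricted optimum. The obstruction is local: inserting a codeword unbalances its neighbors, and a nested code cannot move them. At fixed blocklength the penalty stays positive and bounded as the error probability vanishes, and at blocklength two it is known exactly.

We have not determined $\mnest$ for $n\ge3$, the true decay of the penalty with $n$, or whether the logarithm in Corollary~\ref{cor:bank} is necessary. Every statement takes $\gamma\to\infty$ first, at fixed $n$ and $\varepsilon$.

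\appendices

\section{The Unrestricted Constant}
\label{app:w}

This appendix proves Proposition~\ref{prop:w}. Let $S_R=R\,\Sph^d$, with area $|S_R|$. Radial integration gives $V(X)=\int_{S_R}k_R(\dist(u,X))\dd u$ for $X\subset S_R$, where
\[
k_R(s)=(2\pi)^{-n/2}\int_0^\infty(\rho/R)^d\,
e^{-(\rho-R)^2/2-\rho R(1-\cos(s/R))}\dd\rho .
\]
By dominated convergence, $k_R(s)\to k(s)=(2\pi)^{-d/2}e^{-s^2/2}$. The convergence is uniform on $[0,\pi R]$, because $k_R$ is positive and decreasing and $k$ is continuous and vanishes at infinity. Thus, uniformly in $X$,
\begin{equation}
V(X)=\int_{S_R}k(\dist(u,X))\dd u+o(R^d).
\label{eq:flat}
\end{equation}

To each finite subset $X$ of a cube $K\subset\R^d$ associate the pair
\[
\left(\frac{|X|}{|K|},\ \frac1{|K|}\int_Kk(\dist(u,X))\dd u\right),
\]
with $(0,0)$ for the empty set. Let $\tilde w$ be the least concave majorant of these pairs on $[0,\infty)$. Since $k$ is a probability density on $\R^d$, we have $\tilde w(\rho)\le\rho$. A single point at the center of a large cube shows that $\tilde w(\rho)/\rho\to1$ at zero. Fine grids give $\sup\tilde w=k(0)$. With $\omega_d$ the volume of the unit ball, every pair lies below the line $k(s)+(k(0)-k(s))\omega_ds^d\rho$. Taking $s$ small gives $\tilde w(\rho)<k(0)$. By concavity, $\tilde w$ is strictly increasing.

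All but an arbitrarily small part of $\Sph^d$, or of a cap, is covered by finitely many disjoint Jordan-measurable charts with bi-Lipschitz constant arbitrarily close to one. Scale them by $R$ and tile them by cubes of a fixed side. This covers all but $o(R^d)$ of the area by disjoint tiles that are $(1+o(1))$-bi-Lipschitz images of the cube.

For the lower bound, approximate $(\rho,\tilde w(\rho))$ by a convex combination of two pairs. Divide $S_R$ into two caps in the corresponding proportions, and copy one pattern into each tile of each cap. Adding or deleting $o(R^d)$ points gives the prescribed size at a cost $o(R^d)$.

For the upper bound, take tiles of side $H$ and rotate the tiling uniformly at random. The integral in \eqref{eq:flat} is at most
\[
\sum_{\text{tiles }K}\int_Kk(\dist(u,X\cap K))\dd u
+\sum_{x\in X}\int_{S_R\setminus K(x)}k(\dist(u,x))\dd u,
\]
where $K(x)$ is the tile containing $x$, or is empty if there is none. By concavity and monotonicity, the first sum is at most $|S_R|\tilde w(|X|/|S_R|)+o(R^d)$. A given $x$ lies at depth at least $\sqrt H$ in a tile with probability $1-O_n(H^{-1/2})-o(1)$. Hence the second sum has expectation at most $|X|(O_n(H^{-1/2})+o(1))$. Let $R\to\infty$ and then $H\to\infty$.

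Writing $|S_R|=A\gamma^a$, we obtain the claimed limit with $w(\mu)=A\tilde w(\mu/A)$. The ratio $w(\mu)/\mu$ is continuous and nonincreasing, with limits one and zero. If it is constant on an interval, concavity makes $w$ linear from the origin, so that constant is one. The root $\mopt$ is therefore unique. Finally, $\Pe\le\varepsilon$ forces $|\C|=O(\gamma^a)$ by \eqref{eq:flat}, and the last assertion follows.

\section{Random and Stratified Lists}
\label{app:ens}

This appendix proves Proposition~\ref{prop:ens}. Changing one point changes $V$ by at most one. By the bounded-differences inequality \cite{Mc}, a function of $m$ independent variables with this property deviates from its mean by more than $h$ with probability at most $2e^{-2h^2/m}$. The Borel--Cantelli lemma then shows that the first $M$ independent uniform points, used at the SNR defined by $M=\mu\gamma^a$, have error probability tending to $F^{\mathrm{ens}}(\mu)$ almost surely. Monotonicity in the SNR, applied with rational $\mu<\mens$, proves the first claim.

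For each $j\ge0$, partition $\Sph^d$ into $2^j$ cells of equal measure and diameter $O_n(2^{-j/d})$; such partitions exist by \cite{Le}. Place a uniform point in each cell and give it a uniform arrival time in $(2^j,2^{j+1}]$, all independently. Let $\mathcal A_t$ be the set of points that have arrived by time $t\ge2$. Its intensity is uniform, with total mass $t-1$.

Consider a cap of measure $v/t$, and let $p_i$ be the probability that point $i$ has arrived and lies in it. Then $\sum p_i=v(1-1/t)$. The last completed level has between $t/4$ and $t/2$ cells. Only $O_n(1+v)$ of them meet the cap, and their $p_i$ sum to at least $v/4$. By Cauchy--Schwarz and $1-p\le e^{-p-p^2/2}$, the cap is empty with probability at most
\[
\exp\{-v(1-1/t)-c'v^2/(1+v)\},\qquad c'=c'(n)>0 .
\]
Set $t=\mu\gamma^a$ and $v(s)=\mu\kappa_nn^{-a}s^d$. Writing $k(r)=\int_r^\infty(-k'(s))\dd s$ in \eqref{eq:flat} and applying Fatou's lemma gives
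\[
\liminf_{\gamma\to\infty}\frac{\E V(R\mathcal A_t)}t
\ge\frac{\omega_d}{v(1)}\int_0^\infty
\Bigl(1-e^{-v(s)-c'v(s)^2/(1+v(s))}\Bigr)(-k'(s))\dd s .
\]
With $c'=0$, integration by parts turns the right-hand side into $1-F^{\mathrm{ens}}(\mu)$. With $c'>0$ it is strictly larger and is continuous in $\mu$. It therefore exceeds $1-\varepsilon$ for some $\mu>\mens$.

Both $V(R\mathcal A_t)$ and $|\mathcal A_t|$ depend on at most $2t$ independent marked points, so they concentrate almost surely along integer $t$ as above. Thus $\mathcal A_{\lfloor\mu\gamma^a\rfloor}$ is almost surely a nested $\varepsilon$-family with constant $\mu$.

\section{Proofs of the Nesting Penalty}
\label{app:penalty}

This appendix proves Proposition~\ref{prop:rigid}, Theorem~\ref{thm:penalty}, and Corollary~\ref{cor:bank}. Balls and distances are Euclidean.

\subsection{The cost of insertion}

If $X$ lies in a ball of radius $r$, then
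\begin{equation}
V(X)\le e^{r\sqrt n}.
\label{eq:ball}
\end{equation}
Indeed, center the ball at zero. For $u>0$ we have $\|y-x\|^2\ge\|y\|^2/(1+u)-r^2/u$, so $V(X)\le e^{nu/2+r^2/(2u)}$. Take $u=r/\sqrt n$. We also use
\[
\Prob\{\|Z\|>r\}\le2^{n/2}e^{-r^2/4},\qquad
b^2\ge n,\qquad e^{-b^2}\le\min\{\varepsilon\lambda/8,\ 1/50\}.
\]
Put $X=R\C$ and $\tau=e^{-164b^2}$.

\emph{Step 1: Selection of separated insertions.} Add the points of $R\C'\setminus X$ greedily. Call a point useful if its gain is at least $\lambda-\tau$. Let $J_1$ and $J_2$ count the useful and the remaining points. The useful points come first, and each later point raises the deficit by more than $\tau$. Applying \eqref{eq:Dlow} to the intermediate codebook gives
\begin{equation}
\D(\C';\gamma)\ge\tau J_2-o(N).
\label{eq:J2}
\end{equation}

By submodularity, the gains of any subset of the added points sum to at most the success mass of that subset. By \eqref{eq:ball}, a ball of radius $118b$ therefore contains at most $(2/\lambda)e^{118b^2}\le e^{119b^2}$ useful points. We can thus select at least $e^{-119b^2}J_1$ useful points at mutual distances greater than $118b$. Each satisfies $G(p\mid X)\ge\lambda-\tau$. Let $\mathcal S_1$ be the selected points within distance $7b$ of $X$, and let $\mathcal S_0$ be the others.

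\emph{Step 2: Insertions far from the old code.} For $p\in\mathcal S_0$ and $y\in B(p,3b)$, every $x\in X$ has $\varphi_x(y)\le e^{-7b^2/2}\varphi_p(y)$. The contribution of this ball to \eqref{eq:gain} is at least
\[
(1-e^{-7b^2/2})\,\Prob\{\|Z\|\le3b\}\ge1-\varepsilon/4\ge\lambda+\tau .
\]
The balls are disjoint. Adding all of $\mathcal S_0$ and using \eqref{eq:Dlow} gives
\begin{equation}
\D(\C;\gamma)\ge\tau|\mathcal S_0|-o(N).
\label{eq:S0}
\end{equation}

\emph{Step 3: The region taken by a nearby insertion.} Let $D_x$ be the Voronoi regions of $X$. For $p\in\mathcal S_1$, define
\begin{align*}
T_p&=\{y\in B(p,26b):\|y-p\|<\|y-x\|\text{ for all }x\in X\},\\
X_p&=X\cap B(p,59b),\qquad
G_p=\int_{T_p}\bigl(\varphi_p-\max_{x\in X}\varphi_x\bigr)\dd y .
\end{align*}
The sets $T_p$ are disjoint, as are the sets $X_p$. A point of $T_p$ is within $33b$ of $X$, so $T_p$ meets only regions $D_x$ with $x\in X_p$. Since $\Prob\{\|Z\|>26b\}\le\tau$,
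\[
G_p\ge\lambda-2\tau\ge\lambda/2 .
\]
By \eqref{eq:tv}, it follows that $\|x-p\|\ge\lambda$ for all $x\in X$.

For $x\in X_p$, put $e_x=(x-p)/\|x-p\|$. Every $y\in T_p$ is closer to $p$ than to $x$, and hence $-\langle y-x,e_x\rangle\ge\lambda/2$. Choose $x_0\in X$ within $7b$ of $p$. Cauchy--Schwarz and $\int\varphi_p^2/\varphi_{x_0}=e^{\|p-x_0\|^2}$ give
\[
\int_{T_p}\varphi_{x_0}\ge e^{-49b^2}\Bigl(\int_{T_p}\varphi_p\Bigr)^2\ge(\lambda/2)^2e^{-49b^2}.
\]
As $\varphi_x\ge\varphi_{x_0}$ on $D_x$, we conclude that
\begin{equation}
-\sum_{x\in X_p}\int_{D_x\cap T_p}\langle y-x,e_x\rangle\varphi_x(y)\dd y
\ge(\lambda/2)^3e^{-49b^2}\ge e^{-52b^2}.
\label{eq:force}
\end{equation}

\emph{Step 4: Two competing adjustments.} Let $h=\frac12e^{-111b^2}$. Form $X^+$ by adding $\mathcal S_1$ and replacing every $x\in\bigcup_pX_p$ by $x+he_x$. Form $X^-$ by adding nothing and replacing the same points by $x-he_x$. Any decoding partition bounds the success mass from below. For $X^-$ use the regions $D_x$. For $X^+$ assign $T_p$ to $p$ and use $D_x\setminus\bigcup_pT_p$ for the other points.

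The inequality $e^u\ge1+u$ gives
\[
\varphi_{x\pm he_x}(y)\ge\varphi_x(y)\bigl(1\pm h\langle y-x,e_x\rangle-h^2/2\bigr).
\]
On adding the two lower bounds, the linear terms cancel outside the sets $T_p$. Inside them, \eqref{eq:force} applies. The quadratic terms are controlled by $\sum_{x\in X_p}\int_{D_x}\varphi_x\le V(X_p)\le e^{59b^2}$. Therefore
\begin{align*}
V(X^+)+V(X^-)-2V(X)
&\ge\sum_{p\in\mathcal S_1}\bigl(G_p+he^{-52b^2}-h^2e^{59b^2}\bigr)\\
&\ge|\mathcal S_1|\bigl(\lambda-2\tau+\tfrac14e^{-163b^2}\bigr)
\ge|\mathcal S_1|(\lambda+2\tau).
\end{align*}

Since $\|x\|=\|p\|=R$, we have $\langle x,e_x\rangle=\|x-p\|/2$. The moved points thus lie within $O(1/R)$ of $S_R$. Projecting them back changes the success masses by $O(N/R)=o(N)$, by \eqref{eq:tv}. Applying \eqref{eq:Dlow} to both projected codebooks gives
\begin{equation}
\D(\C;\gamma)\ge\tau|\mathcal S_1|-o(N).
\label{eq:S1}
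\end{equation}
The average of \eqref{eq:S0} and \eqref{eq:S1} gives $\D(\C;\gamma)\ge\frac12e^{-283b^2}J_1-o(N)$. Adding \eqref{eq:J2} proves Proposition~\ref{prop:rigid}.

\subsection{Change of SNR}

Suppose that \eqref{eq:pair} fails along a sequence $\gamma\to\infty$, and write $N=N(\gamma)$. Proposition~\ref{prop:w} gives $|\C|\le(1+o(1))N$ and $|\C'|\le(1+o(1))N(\gamma')$. Since $N(\gamma')=(1+\delta)N$, eventually $|\C'\setminus\C|\ge\delta N/2$. By \eqref{eq:Dup},
\[
\D(\C;\gamma)\le c_*\delta N,\qquad\D(\C';\gamma')\le2c_*\delta N .
\]

Let $(1+s)^d=1+\delta$, so that $s\le\delta/d$, and put $g(t)=\D(\C;(1+t)^2\gamma)$. For $|t|\le s$, \eqref{eq:deriv} gives $g''(t)\le(2d^2+3n)N\le8d^2N$. Also $g(-s)\ge-o(N)$ by \eqref{eq:Dlow}. Hence
\[
\D(\C;\gamma')=g(s)\le2g(0)-g(-s)+8\delta^2N\le(2c_*\delta+8\delta^2+o(1))N .
\]
At SNR $\gamma'$, the two deficits sum to at most $(12c_*\delta+o(1))N$. Proposition~\ref{prop:rigid} bounds the same sum below by $(25c_*\delta-o(1))N$, because $e^{b^2}\ge50$. This contradiction proves \eqref{eq:pair}. Taking $\delta=c_*$ gives \eqref{eq:penalty}.

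For the dependence on $n$, take $\C$ of maximal size at SNR $\gamma$, so that $g(0)=o(N)$. For small fixed $s>0$, the bound $g(-s)\ge-o(N)$ and \eqref{eq:deriv} yield
\[
\nu\bigl(1-(1-s)^d\bigr)\le\sqrt{2n}\,\frac s{1-s}.
\]
Letting $s\downarrow0$ gives $\lambda\ge1-\varepsilon-\sqrt{2n}/d$. Since $\lambda>0$ for each $n$, it follows that $\inf_n\lambda>0$ at fixed $\varepsilon$. Now use $c_*=(\varepsilon\lambda/8)^{285}e^{-285n}$.

\subsection{Several lists}

Among the $L+1$ SNRs $(1+c_*)^{j/(La)}\gamma$, $0\le j\le L$, two have the same best family. They correspond to one of finitely many values $\delta\in[c_*/(2L),c_*]$. Equation~\eqref{eq:pair} gives the lower bound in Corollary~\ref{cor:bank}.

For the upper bound, the function $w(\mu)-(1-\varepsilon)\mu$ is concave, positive at $\mopt/2$, and zero at $\mopt$. There is therefore $K=K(n,\varepsilon)\ge1$ such that its value at $\mu_L=(1-K/L)\mopt$ is at least $3\mopt/L$ for all $L\ge2K$. Smaller $L$ are covered by enlarging $C_{n,\varepsilon}$.

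Let $\gamma_j^a=L^{j/L}$ for $j\ge0$. Let $A_j$ maximize the success mass at $\gamma_j$ among codebooks of size $\lfloor\mu_L\gamma_j^a\rfloor$, and put $B_j=A_j\cup A_{j-L}\cup A_{j-2L}\cup\cdots$. Then $|B_j|\le|A_j|+2\mopt\gamma_j^a/L$, while its success mass is at least that of $A_j$. Thus $\Pe(B_j;\gamma_j)\le\varepsilon$ for large $j$. Each residue class of $j$ modulo $L$ gives a nested family, and $\mu^{(L)}\ge L^{-1/L}\mu_L$. The relative loss is at most $(K+\ln L)/L$.

\section{The Convex Gap Inequality}
\label{app:two}

This appendix proves Proposition~\ref{prop:convex}.

Each odd integer below $2M$ has exactly one multiple by a power of two in $[M,2M)$. The first $M$ terms of the logarithmic sequence therefore have gaps $\log_2(1+1/j)$, $M\le j<2M$. A Riemann sum gives the stated limit.

Constant and linear functions give equality in \eqref{eq:convex}. A convex Lipschitz function is an affine function plus a positive mixture of hinge functions. By Fatou's lemma, it suffices to treat hinges. Put $x_i=t\,\ell_i(t)\ln4$. We must show that the lower logarithmic average of $t^{-1}\sum_i(x_i-\xi)_+$ is at least $\int_1^2(2/u-\xi)_+\dd u$.

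For $\xi\ge2$ the integral vanishes. For $0\le\xi\le1$, use $(x-\xi)_+\ge x-\xi$ and $t^{-1}\sum x_i=\ln4$. For $1<\xi<2$, the integral equals
\begin{equation}
\alpha\ln4-(2-\xi),\qquad\alpha=\log_2(2/\xi)\in(0,1).
\label{eq:target}
\end{equation}

\subsection{A subadditive potential}

Define
\[
\vartheta(x)=\min\{\alpha\ln x,\ (1-\alpha)\ln(2/x)\},\qquad
\psi(x)=2-\xi+\int_0^x\vartheta(u)\dd u .
\]
The function $\vartheta$ increases strictly up to $\xi$, decreases strictly afterwards, and tends to $-\infty$ at both ends. Thus $\psi$ is bounded above. Comparing derivatives and limits at zero gives
\begin{equation}
\psi(x)-x\psi'(x)=(x-\xi)_+-\alpha x+2-\xi .
\label{eq:ode}
\end{equation}
Since $\vartheta(1)=\vartheta(2)=0$, this implies $\psi(2)=2\psi(1)$.

We claim that $\psi(y+z)\le\psi(y)+\psi(z)$ for all $y,z>0$. For fixed $y$, the integral $\int_z^{z+y}\vartheta$ is maximized at the unique $z=z(y)$ with $\vartheta(z)=\vartheta(z+y)$. The interval $[z(y),z(y)+y]$ is a superlevel set of $\vartheta$. Hence $z(y)$ is continuous and strictly decreasing, and $z(1)=1$. The function
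\[
m(y)=\psi(y)-\max_z\int_z^{z+y}\vartheta(u)\dd u
\]
has derivative $\vartheta(y)-\vartheta(z(y))$. If $y<1$, then $y<z(y)$, so the derivative is negative. If $y>1$, then $z(y)<y<z(y)+y$, so it is positive. Therefore $m(y)\ge m(1)=2\psi(1)-\psi(2)=0$, which proves the claim.

\subsection{Averaging over the prefix length}

Let $\Psi(t)=t^{-1}\sum_i\psi(x_i)$, which is bounded above. At integer $t$ one gap splits, and subadditivity shows that $\Psi$ does not decrease. Between integers,
\[
t\Psi'(t)=-\frac1t\sum_i\bigl(\psi(x_i)-x_i\psi'(x_i)\bigr).
\]
Integrating and using \eqref{eq:ode} gives
\[
\int_1^T\left[\frac1t\sum_i(x_i-\xi)_+-\alpha\ln4+(2-\xi)\frac{\lfloor t\rfloor}t\right]\frac{\dd t}t
\ge\Psi(1)-\sup\psi .
\]
Division by $\ln T$ yields the lower bound \eqref{eq:target}.

\section{The Ultra-Reliable Limit}
\label{app:rel}

This appendix proves Theorem~\ref{thm:rel} and \eqref{eq:explicit}.

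\subsection{From packings to codes and back}

If $\Omega(\theta(\C)/2)\ge1/M_{\mathrm{conv}}$, each decoding region contains the cone that defines $M_{\mathrm{conv}}$, so $\Pe\le\varepsilon$. By \eqref{eq:conv}, $\mnest\ge\Dseq_d\mconv$ and $\mopt\ge\Delta_d\mconv$.

For the reverse direction, put $r=2\sqrt{s_\varepsilon}$ and fix $0<\eta<1$. A codeword with a neighbor within angle $(1-\eta)r/R$ has error probability at least $Q((1-\eta)\sqrt{s_\varepsilon})$. If $\Pe\le\varepsilon$, the fraction of such codewords is at most
\[
\zeta=\varepsilon/Q\bigl((1-\eta)\sqrt{s_\varepsilon}\bigr).
\]
This tends to zero with $\varepsilon$, because $s_\varepsilon\sim2\ln(1/\varepsilon)$. Also $\Omega(r/(2R))\sim1/(\mconv\gamma^a)$. Deleting these codewords from a largest code gives $\Delta_d\ge(1-\zeta)(1-\eta)^d\mopt/\mconv$.

Now let $\mu<\mnest$ and take a list from Lemma~\ref{lem:list}. Let $R_M$ be the value of $R$ at which $M=\mu\gamma^a$. Call the $j$th point crowded if an earlier point lies within angle $(1-\eta)^2r/R_j$ of it. If $(1-\eta)^dM\le j\le M$, this angle is at most $(1-\eta)r/R_M$. For large $M$, at most $\zeta M$ indices in that range are therefore crowded.

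Summing over a geometric progression of ranges, at most $\zeta M/\eta+O(1)$ of the first $M$ points are crowded. Deleting all crowded points leaves a sequence that shows
\[
\Dseq_d\ge(1-\zeta/\eta)(1-\eta)^{2d}\mu/\mconv .
\]
Let $\mu\uparrow\mnest$, then $\varepsilon\downarrow0$, and then $\eta\downarrow0$. This proves \eqref{eq:limits}.

If each new point is chosen farthest from its predecessors, the caps of radius $\theta_M$ about the first $M$ points cover the sphere. Hence $M\Omega(\theta_M/2)\ge2^{-d}M\Omega(\theta_M)\ge2^{-d}$.

\subsection{No sequence is asymptotically densest}

Fix $0<\beta<\Dseq_d$, and define $A$ by $\kappa_n(A/2)^d=\beta$. There is a sequence $(c_j)$ with
\begin{equation}
\theta_j\ge s(j):=Ae^{-t_j},\qquad t_j=\frac{\ln j}d,
\label{eq:sep}
\end{equation}
for all large $j$. We show that a positive fraction of its points can be inserted early if their neighbors may move. Since $\Omega(\theta)/\theta^d$ is nonincreasing, a cap of radius $Ks$ contains at most $(2K+1)^d$ points at mutual distance at least $s$.

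Let $m$ be the least positive integer with $2^m>(8m+1)^d$, so that $m=O(d\ln(2d))$. Put $u_k=100^{-k}$ for $1\le k\le m$. Call $j$ \emph{$k$-quiet} if no index $i$ satisfies
\begin{equation}
\dist(c_i,c_j)\le3s(j),\qquad u_k\le t_j-t_i\le10u_k .
\label{eq:quiet}
\end{equation}

We claim that, for every large $j$, some index $i$ with
\[
0\le t_j-t_i\le0.11,\qquad\dist(c_i,c_j)\le4m\,s(j)
\]
is $k$-quiet for some $k\le m$. Suppose not. Start at $j$ and, for $k=1,\dots,m$ in turn, either stay or move to a fixed witness of \eqref{eq:quiet} for the current index. The total decrease in $t$ is less than $0.11$, and each move has length at most $4s(j)$. Every path thus stays in the stated range and can be continued. Two paths that first differ at stage $k$ end at different indices, since $u_k>\sum_{l>k}10u_l$. We obtain $2^m$ points, $s(j)$-separated, in a cap of radius $4m\,s(j)$. This contradicts the choice of $m$.

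Apply the claim to all $j\in(M/2,M]$, with $M$ large and even. These points are $s(M)$-separated and have $s(j)\le2s(M)$, so each index $i$ is obtained at most $(16m+1)^d$ times. Every such $i$ has $t_i\in[t_M-1,t_M]$. By pigeonholing, there are $k$ and $t$ such that, with $u=u_k$, at least
\[
\frac{u_mM}{2m(16m+1)^d}
\]
$k$-quiet indices $j\le M$ have $t_j\in[t+u,t+2u]$. Put $s=Ae^{-t}$. Their points are $0.98s$-separated, so a fraction at least $8^{-d}$ can be retained at mutual distances greater than $3s$. Call the retained points sites.

The old points $c_i$ with $t_i\le t$ are $s$-separated. Let $c_j$ be a site. Since $2s\le3s(j)$ and $j$ is $k$-quiet, every old point within $2s$ of $c_j$ has $t_i<t-8u$. By \eqref{eq:sep}, these old points are $(1+8u)s$-separated. Their distances from $c_j$ are at least $s(j)\ge(1-2u)s$.

Push each old point that is closer than $s$ to a site away from it, along a geodesic, until the distance equals $s$. Each displacement is at most $2us$, so the old points within $2s$ of that site remain $s$-separated. A moved point is at distance $s$ from its site. It is therefore at least $s$ from all unmoved points beyond distance $2s$, from all other sites, and from the points moved by them.

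Adding the sites now gives an $s$-separated set with at least $(1+\sigma_d)e^{dt}-1$ points, where
\[
\sigma_d=\frac{100^{-m}}{2m\,8^d(16m+1)^d}\ge(2d)^{-Cd}.
\]
As $M\to\infty$, we have $t\to\infty$ and $e^{dt}\Omega(s/2)\to\beta$. Hence $(1+\sigma_d)\beta\le\Delta_d$, which proves \eqref{eq:pack}.

\subsection{The explicit bounds}

Under \eqref{eq:sep}, let $I_M$ be the spherical average of $\ln\dist(\cdot,\{c_1,\dots,c_M\})$. The set where this distance is at most $r$ has measure at most $M\kappa_nr^d$, so $I_M\ge-d^{-1}\ln M-O(1)$. At distance $t\,s(j)/2$ from $c_j$, with $t\le1$, all earlier points are at least $(2-t)s(j)/2$ away. Thus
\[
I_{j-1}-I_j\ge\frac{\beta+o(1)}j\int_0^1d\,t^{d-1}\ln\frac{2-t}t\dd t
=\frac{\beta+o(1)}j\int_0^1\frac{2t^{d-1}}{2-t}\dd t .
\]
Summation over $j$ gives the first inequality in \eqref{eq:explicit}.

For the second, cover all but a fraction $\eta$ of $\Sph^2$ by finitely many disjoint compact Jordan-measurable charts with bi-Lipschitz constant at most $1+\eta$. Choose them to form $K$ groups of equal area. In group $k$ use the increasing chain of square lattices
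\[
2^{k/(2K)}(1+\mathrm i)^{-j}\,\mathbb Z[\mathrm i],\qquad j\ge0 .
\]
For a small target distance $s$, take in each chart the finest lattice with spacing at least $(1+\eta)s$. The resulting sets are $s$-separated and grow as $s$ decreases.

The squared spacings are $2^{v_k}(1+\eta)^2s^2$, where the $v_k\in[0,1)$ are equally spaced modulo one. The density of the caps of radius $s/2$ is therefore at least
\[
\frac\pi4\int_0^12^{-v}\dd v-O(\eta+1/K)-o(1)
=\frac\pi{8\ln2}-O(\eta+1/K)-o(1).
\]
List the points in order of appearance. If the $M$th point appears at distance $s$, then $\theta_M\ge s$, and $M$ exceeds the size of the set at every larger distance. The same lower bound thus holds for $M\Omega(\theta_M/2)$. Let $\eta\downarrow0$ and $K\to\infty$.

\end{document}
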